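# Chain Store Pricing with One Price and Short Trips: The Approximation Threshold Tends to e/(e+1)

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the chain store pricing problem of Fazli, Nikparto and Saghaian, in which a seller pays to open stores and charges one price in all of them. Their stated $(1-\frac1e)$-approximation cannot hold in general unless P = NP. We ask what is attainable when a customer's valuation is her own value minus a metric transportation cost. Call an instance $t$-short if, in some optimal solution, no buyer's trip costs more than $t$ times the price. Assume P ≠ NP. For small fixed $t>0$, the best polynomial-time ratio on $t$-short instances lies between $\frac{e}{e+1}-O(t\log\frac1t)$ and $\frac{e}{e+1}-\Omega(t)$. A constant ratio is attainable if and only if $t<\frac12$. Both statements hold for equal and for different establishment costs, with no assumption on profit margins. We also consider markets of separate towns, where a customer's valuations within her town differ by at most a factor $q$. There we find the exact threshold for every fixed $q\in(0,1)$. It is $\frac{eq}{1+eq}$ when $q\ge1-\frac2e$.**

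## I. INTRODUCTION

Suppose that you run a chain which advertises a single price. A small cut in this price brings customers from a little farther away, so one branch can do the work of several. But the cut applies everywhere, and it wipes out the profit of branches that were barely paying for themselves. We show that, when trips are cheap, this conflict determines how well your profit can be approximated.

Envy-free pricing was introduced as an optimization problem by Guruswami et al. [2], and Chen, Ghosh and Vassilvitskii [3] solved a metric version with a store at every location. Fazli, Nikparto and Saghaian [1] added establishment costs. They proved NP-hardness at a given price and stated a $(1-\frac1e)$-approximation for two versions, "Equal prices-Equal costs" and "Equal prices-Different costs". Their argument applies the greedy bound of [4] to the revenue and then subtracts the costs, which does not preserve the ratio.

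In fact, at a fixed price the problem is maximum profit coverage. Ashley et al. [5] showed that this has no constant ratio unless P = NP, even when the sets are metric balls. The closest positive result is that of Feige, Immorlica, Mirrokni and Nazerzadeh [6]. They give optimal guarantees for maximum facility location in terms of the cost-to-revenue ratios of the optimal stores (see also [7]). These guarantees tend to zero with the profit margin. Meyerson [8] and Alijani et al. [9] obtain guarantees for related location problems by relaxing constraints such as distance limits. In the model of [1] extra distance must be paid for, through a price cut at every store.

In this paper we keep the objective of [1] and allow arbitrary margins. Our parameter is the ratio $t$ of the longest optimal trip to the optimal price. The reduction of [1] has very short trips: on a graph with $n$ vertices, it prescribes the price $n-1$ and its buyers travel at most 1. Assuming P ≠ NP, we prove the following for both versions.

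1. In markets of separate towns with parameter $q$, the threshold is an explicit function $\rho(q)$. It reaches $1-\frac1e$ exactly at $q=1-\frac1e$ (Section III).
2. In arbitrary metrics, the threshold tends to $\frac e{e+1}\approx0.731$ as $t\to0$. So for small $t$ the ratio $1-\frac1e\approx0.632$ can be beaten, but for no $t>0$ can $\frac e{e+1}$ be reached (Section IV).
3. In arbitrary metrics, a constant ratio exists exactly when $t<\frac12$. With different costs the threshold is $\Theta(1-2t)$, provided that NP ⊄ BPP (Section V).

Our main reduction prices a hard coverage instance of Feige [10], as Guha and Khuller [12] did for facility location. It then adds thin-margin towns that punish any price cut. Our main algorithm uses region growing [13] and disjoint neighborhoods [14] to compare one solution at the optimal price with another at a slightly lower price.

## II. OUR MODEL

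There are $n$ locations. Location $i$ has $k_i\ge0$ customers, who value the item of a store at $j$ at $v_{i,j}$. A store at $j$ costs $c_j\ge0$. Write $w(X)=\sum_{i\in X}k_i$ and $c(S)=\sum_{j\in S}c_j$. A solution is a set $S$ of stores and a price $\Pi>0$. Its profit is

$$\Pi\cdot w\big(\{i:\ v_{i,j}\ge\Pi\text{ for some }j\in S\}\big)-c(S).$$

We assume that the maximum profit OPT is positive. The *threshold* of a class of instances is the supremum of the fractions of OPT that polynomial-time algorithms can guarantee on it. The parameters $q$ and $t$ below are fixed rationals.

We use two facts repeatedly. First, a price at which anyone buys can be rounded up to the next member of $W=\{v_{i,j}\}$ without changing who can buy where. So optimal prices lie in $W$ [1, Lemma 3.4]. Second, if a store would make no profit when opened alone, closing it never lowers the profit.

An instance is a *$q$-town market* if its locations are partitioned into towns such that

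- $v_{i,j}=0$ when $i$ and $j$ lie in different towns, and
- $v_{i,j}\ge q\,v_{i,j'}$ when $i,j,j'$ lie in one town.

An instance is *$t$-short* if $v_{i,j}=v_i-d(i,j)$ for a given metric $d$, and in some optimal solution $(S,\Pi)$ every buyer is within distance $t\Pi$ of her store. It has a *common value* if all $v_i$ equal one number $V$, as in the reduction of [1]. The longest optimal trip is then $V-\Pi$, since otherwise the price could be raised. So in this case $t$-short means that some optimal price is at least $V/(1+t)$.

For $0<\alpha<1$ let

$$\varphi(\alpha)=\max_{x\ge0}\,(1-e^{-x}-\alpha x)=1-\alpha-\alpha\ln\tfrac1\alpha .$$

This function decreases from 1 to 0. Let $\alpha_q$ be the least $\alpha\ge\frac1e$ with $\varphi(\alpha)\le q$, and put

$$\rho(q)=\frac{q}{q+\alpha_q\ln(1/\alpha_q)}=\begin{cases}\dfrac{eq}{1+eq}&\text{if }q\ge1-\frac2e,\\[2ex] \dfrac{q}{1-\alpha_q}&\text{otherwise.}\end{cases}$$

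## III. EQUAL PRICES-SEPARATE TOWNS

In this section we show that the threshold of $q$-town markets is $\rho(q)$. We begin with the lower bound, in a form that also serves Section IV.

*Theorem 3.1 ([10]; in this form [11, Proposition 3.2]):* Fix $M>1$ and $0<\varepsilon<\frac1e$. Given an integer $r$ and a family of subsets of an $N$-element universe, each of size $N/r$, it is NP-hard to distinguish these cases.

- Yes: some $r$ sets cover the universe.
- No: for every $\ell\le Mr$, any $\ell$ sets cover at most $(1-e^{-\ell/r}+\varepsilon)N$ elements.

Fix $q\in(0,1)$. Choose rationals $\alpha\in(\alpha_q,1)$, $\varepsilon\in(0,\frac1e)$ and $\eta$ with $q-\varphi(\alpha)\le\eta\le q-\varphi(\alpha)+\varepsilon$. Take an instance of Theorem 3.1 with $M=1/\alpha$, and put

$$C=\alpha N/r,\qquad D=\lfloor C/q\rfloor .$$

We may assume that $r\ge1/(q\varepsilon)$, since bounded $r$ can be handled by exhaustive search. After replacing each element by a constant number of copies, we may also assume that $C\ge2$ and $D-C\ge1$.

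Our layout has *sites*, with no customers, and *homes*, with one customer each.

- The *hard town* has a site for each set and a home for each element. A site is *linked* to the homes of its elements.
- There are $T=\lceil\eta N/(D-C)\rceil$ *thin towns*. Each has one site, linked to $D$ homes.

The layout has polynomial size. Since $D-C\le N/(qr)\le\varepsilon N$, the number $E=T(D-C)$ satisfies

$$(q-\varphi(\alpha))N\le E\le(q-\varphi(\alpha)+2\varepsilon)N.\tag{1}$$

*Lemma 3.2:* Suppose that sites cost $C$, homes cost at least $C$, and the following hold.

(a) Customers value stores in other towns at 0.

(b) A customer values her linked sites at 1 and the other sites of her town at $q$.

(c) At a price above $q$, a store at a home makes no profit when opened alone.

In the Yes case, $\mathrm{OPT}\ge(q+\alpha\ln\frac1\alpha)N$, and OPT is attained at price 1 using sites only. In the No case, $\mathrm{OPT}\le(q+3\varepsilon)N$.

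*Proof:* By (a), profits add over towns. At a price of at most $q$, a thin town yields nothing because $qD\le C$, and the hard town yields at most $qN$.

At a price above $q$ we may close all stores at homes, by (c). By (b), sites then sell only to linked homes, and the best such price is 1. At that price the thin towns together yield $E$.

In the Yes case the hard town yields $N-rC=(1-\alpha)N$. By (1), the total is at least $(q+\alpha\ln\frac1\alpha)N$. This exceeds $qN$, so price 1 is optimal.

In the No case, opening $\ell>r/\alpha$ sites in the hard town costs more than $N$. Opening $\ell\le r/\alpha$ sites yields at most

$$(1-e^{-\ell/r}+\varepsilon-\alpha\ell/r)N\le(\varphi(\alpha)+\varepsilon)N.$$

By (1), the total is at most $(q+3\varepsilon)N$. ■

As $\alpha\downarrow\alpha_q$ and $\varepsilon\to0$, the quotient of the two bounds tends to $\rho(q)$. So any class containing the Yes instances has threshold at most $\rho(q)$, unless P = NP. The No instances need not belong to the class: we stop the algorithm at its time bound and evaluate whatever it has returned.

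*Theorem 3.3:* For $0<q<1$, it is NP-hard to approximate $q$-town markets within any fixed ratio above $\rho(q)$, even with equal costs.

*Proof:* Give every location cost $C$. Let $v_{i,j}=1$ if $i=j$ or the two are linked. Let $v_{i,j}=q$ for the other pairs in a town, and $v_{i,j}=0$ across towns. At a price above $q$, a store at a home earns at most $1\le C$. So Lemma 3.2 applies. ■

We turn to the matching algorithm. Fix a price $\pi$ and sets $A_j$ of locations whose customers are willing to buy from $j$ at that price. Write $A(S)=\bigcup_{j\in S}A_j$. At any stage, let $\delta_j$ be $\pi$ times the population of $A_j$ not yet covered. The procedure *Greedy* repeatedly opens a store with $\delta_j>0$ minimizing $\lambda_j=c_j/\delta_j$, as long as this minimum is below 1.

The following bound is in essence that of [6]. We prove it for completeness.

*Lemma 3.4:* For every $S$ and $0<\alpha<1$, the profit of Greedy is at least

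$$\sum_{j\text{ opened}}(\delta_j-c_j)\ \ge\ (1-\alpha)\,\pi\, w(A(S))-c(S)\ln\tfrac1\alpha ,$$

where $\delta_j$ is measured when $j$ is opened.

*Proof:* The ratios of the opened stores are nondecreasing. For $0<\lambda<1$, let $F(\lambda)$ be the sum of $\delta_j$ over opened stores with $\lambda_j\le\lambda$. Once these are open, every set $A_j$ has uncovered revenue at most $c_j/\lambda$. Hence $F(\lambda)\ge\pi w(A(S))-c(S)/\lambda$. Now

$$\sum_j(\delta_j-c_j)=\sum_j\delta_j(1-\lambda_j)=\int_0^1F(\lambda)\,d\lambda\ge\int_\alpha^1F(\lambda)\,d\lambda ,$$

and integrating the bound on $F$ gives the claim. ■

*Theorem 3.5:* For $0<q<1$ and every $\varepsilon>0$, $q$-town markets with arbitrary costs have a polynomial-time $(\rho(q)-\varepsilon)$-approximation.

*Proof:* Fix an integer $m>1/q$. For each positive price in $W$ and each town, take the best of Greedy and all sets of at most $m$ stores. Return the best price with its stores.

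Scale the optimal price to 1. Call a town *large* if the optimum opens more than $m$ stores there. Let $R$ and $K$ be the optimum's total revenue and cost in large towns. Put $\alpha=\alpha_q$ and $s=\ln\frac1\alpha\le1$, and note that $s-1+\alpha\ge0$.

At price 1 the other towns are solved exactly. By Lemma 3.4, the algorithm's profit $a$ at this price satisfies

$$a\ge\mathrm{OPT}-(R-K)+(1-\alpha)R-sK\ge s\,\mathrm{OPT}-(s-1+\alpha)R ,$$

where we used $\mathrm{OPT}-(R-K)\ge0$.

At price $q$, open only the cheapest optimal store of each large town. It attracts everyone whom the optimum served there. The total cost is at most $K/m\le R/m$. So after rounding this price up, the algorithm finds a profit $b\ge q'R$, where $q'=q-\frac1m$. Eliminating $R$ gives

$$\max(a,b)\ge\frac{s\,q'}{q'+s-1+\alpha}\,\mathrm{OPT}.$$

Let $m\to\infty$. If $\alpha=\frac1e$, the factor tends to $q/(q+\frac1e)$. Otherwise $q=1-\alpha-\alpha s$, and it tends to $q/(1-\alpha)$. In both cases the limit is $\rho(q)$. ■

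## IV. EQUAL PRICES-SHORT TRIPS

We now consider arbitrary metrics. The lower bound carries over directly.

*Theorem 4.1:* On $t$-short instances with a common value, it is NP-hard to achieve any fixed ratio above

1. $\rho(1-t)$ with equal costs, for $0<t<1$;
2. $\rho(1-2t)$ with different costs, for $0<t<\frac12$.

*Proof:* Use the layout of Section III with $V=1+t$. Linked pairs are at distance $t$, and locations in different towns are at distance $V$.

For the first claim, take $q=1-t$. All other distances within a town are $2t$, and all costs are $C$. This is a metric, and (a) and (b) of Lemma 3.2 hold. At a price above $q$, a store at a home sells only to its own customer. It earns at most $V\le2\le C$, so (c) holds.

For the second claim, take $q=1-2t$. Within a town, an unlinked site and home are at distance $3t$, while two sites or two homes are at distance $2t$. A two-step route from a site to a home of its town has length at least $3t$, so this is a metric. Sites cost $C$, and homes cost $C$ plus $V$ times the total population. Again (a), (b) and (c) hold.

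In both cases Lemma 3.2 shows that the Yes instances have an optimum at price 1 with trips of length $t$. ■

In particular, unless P = NP, the ratio $1-\frac1e$ is unattainable for $t>\frac1e$ with equal costs, and for $t>\frac1{2e}$ with different costs.

The algorithm needs more work, because a general metric has no towns. We cut out pieces that can be solved exactly, until a cheap store is available near every remaining customer who matters.

Fix $0<\varepsilon<\frac14$ and put

$$L=1+\Big\lceil\frac{\ln(1/\varepsilon)}{\ln1.1}\Big\rceil,\qquad p=1-(6L+5)t,\qquad q=p-\varepsilon .$$

We try every positive member of $W$ as the optimal price and keep the best outcome. Consider the correct guess, scaled to 1, and let

$$A_j=\{i:\ k_i>0,\ v_{i,j}\ge1,\ d(i,j)\le t\}.\tag{2}$$

For a set $X$ of locations, define

$$h(X)=\max_S\ \big(w(X\cap A(S))-c(S)\big).$$

Since the instance is $t$-short, $h$ of the set of all locations is OPT.

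Call $j$ *useful* for $X$ if $w(X\cap A_j)>c_j$. The maximum $h(X)$ is attained by useful stores. For a useful $j$, put $P_0(j)=X\cap A_j$, and let $P_{\ell+1}(j)$ be the union of the sets $X\cap A_{j'}$ over all useful $j'$ with $A_{j'}\cap P_\ell(j)\ne\emptyset$. These sets are nested, and $P_\ell(j)$ lies within distance $(2\ell+1)t$ of $j$.

Write $Q(j)=P_L(j)$. An *anchor* of $j$ is a useful store $j'$ with

$$X\cap A_{j'}\subseteq Q(j)\quad\text{and}\quad c_{j'}\le\varepsilon\,w(Q(j)).$$

All these notions refer to the current set $X$.

*Lemma 4.2:* Suppose that a useful store $j$ has no anchor. Then for some $1\le\ell<L$, the sets $P=P_\ell(j)$ and $P^+=P_{\ell+1}(j)$ satisfy $w(P^+)\le1.1\,w(P)$. For any such $\ell$:

1. $h(P)$ is attained by fewer than $1/\varepsilon$ stores.
2. $h(X)\le h(P)+w(P^+\setminus P)+h(X\setminus P^+)$.
3. If $P^+\ne P$, some useful $j''$ has $X\cap A_{j''}\subseteq P^+$ and $c_{j''}\le w(P^+)/2$.

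*Proof:* Since $j$ is not its own anchor, $w(P_1(j))\ge w(P_0(j))>c_j>\varepsilon w(P_L(j))$. If no suitable $\ell$ existed, we would have $w(P_L(j))>1.1^{L-1}w(P_1(j))\ge w(P_1(j))/\varepsilon$, a contradiction.

For the first claim, take an optimal set of stores for $P$, all useful for $P$. Each is useful for $X$ and meets $P$, so its customers in $X$ lie in $P^+\subseteq Q(j)$. It is not an anchor, so it costs more than $\varepsilon w(P)$. The total cost is at most $w(P)$, which gives the claim.

For the second, take an optimal set of useful stores for $X$. Split it into those that meet $P$ and the rest. Only the first group covers customers in $P$, and only the second covers customers in $X\setminus P^+$. The remaining customers contribute at most $w(P^+\setminus P)$.

For the third, some useful $j'$ meets $P$ and has a customer in $X\setminus P$. It does not meet $P_{\ell-1}(j)\supseteq P_0(j)$, since otherwise $X\cap A_{j'}\subseteq P$. Thus $X\cap A_j$ and $X\cap A_{j'}$ are disjoint subsets of $P^+$. Both stores are useful, so $c_j+c_{j'}<w(P^+)$. Take the cheaper one. ■

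---

**Algorithm 1** "Equal Prices-Short Trips", for one guessed price scaled to 1

1. Let $X$ be the set of all locations, and let $S_1=S_2=\emptyset$.
2. **While** some useful store has no anchor:
   - Find $P$ and $P^+$ as in Lemma 4.2.
   - Find stores attaining $h(P)$ by exhaustive search, and add them to $S_1$.
   - If $P^+\ne P$, add the store $j''$ of Lemma 4.2 to $S_2$.
   - Remove $P^+$ from $X$.
3. Run Greedy at price 1 on the sets $X\cap A_j$, and add its stores to $S_1$.
4. Choose a maximal family of useful stores with pairwise disjoint sets $Q(j)$. Add one anchor of each to $S_2$.
5. **Return** the better of $(S_1,1)$ and $(S_2,p)$.

---

*Theorem 4.3:* If $q\ge\frac34$, then Algorithm 1 is an $\frac{eq}{1+eq}$-approximation for $t$-short instances with arbitrary costs. Its running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input size.

*Proof:* Each round removes a nonempty set, so Lemma 4.2 gives the running time.

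Let $X$ be the set left after Step 2, and let $Y$ be the union of $X\cap A_j$ over its useful stores. Let $B$ be the sum of $w(P^+\setminus P)$ over all rounds. The sets $P^+$ and $X$ are pairwise disjoint, and a store chosen twice is paid for only once. So we may add the profits obtained from these sets.

Let $a$ be the profit of $(S_1,1)$. By Lemma 3.4 with $\alpha=\frac1e$, Step 3 earns at least $h(X)-w(Y)/e$. Summing the second claim of Lemma 4.2 over the rounds gives

$$a\ge\mathrm{OPT}-B-w(Y)/e.\tag{3}$$

Let $b$ be the profit of $(S_2,p)$. Every customer in some $A_j$ has $v_i\ge1$. So at price $p$ she buys whenever a store is within distance $(6L+5)t$.

Consider a round with $P^+\ne P$. The set $P^+$ has diameter at most $(4L+2)t$, and $j''$ is within $t$ of one of its members. So all of $P^+$ buys, and the round contributes at least

$$(p-\tfrac12)\,w(P^+)\ge\tfrac14w(P^+)\ge\tfrac{11}4\,w(P^+\setminus P)\ge e\cdot w(P^+\setminus P).$$

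The anchors of Step 4 cost at most $\varepsilon w(Y)$, since the chosen sets $Q(j)$ are disjoint subsets of $Y$. Take $i\in Y$, say $i\in A_{j_1}$ with $j_1$ useful. By maximality, $Q(j_1)$ meets a chosen set $Q(j)$. The added anchor of $j$ is within $t$ of a member of $Q(j)$. Its distance from $i$ is therefore at most

$$t+(2L+1)t+(4L+2)t+t=(6L+5)t .$$

So all of $Y$ buys, and

$$b\ge q\,w(Y)+eB\ge eq\,\big(B+w(Y)/e\big).\tag{4}$$

By (3) and (4), $\mathrm{OPT}\le a+b/(eq)\le(1+\frac1{eq})\max(a,b)$. ■

*Corollary 4.4:* Assume P ≠ NP. For small fixed $t>0$, with equal or with different costs, the threshold of $t$-short instances lies between

$$\frac e{e+1}-O\!\left(t\log\tfrac1t\right)\qquad\text{and}\qquad\frac e{e+1}-\frac{e\,t}{(e+1)^2}.$$

*Proof:* For the first bound, take $\varepsilon=t$ in Theorem 4.3, so that $q=1-O(t\log\frac1t)$. For the second, use Theorem 4.1 and the tangent to the concave function $\frac{eq}{1+eq}$ at $q=1$. ■

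## V. EQUAL PRICES-LONGER TRIPS

Finally we find where constant ratios end. Both reductions here use a bipartite graph of sites and homes, where sites have no customers. The common value is $V=1+t$. The distance between two locations is $t$ times their graph distance, capped at $V$.

The first reduction is that of [5], with distances chosen so that no other price helps.

*Theorem 5.1:* Unless P = NP, $\frac12$-short instances have no constant-ratio polynomial-time approximation, even with equal costs and a common value.

*Proof:* Let $G$ be a graph with $N\ge2$ vertices. Make a site for each vertex and a home for each edge, linked to its two ends. Add private homes until every site has exactly $N$ linked homes. Each home has one customer, and every location costs $N-\frac12$. With $t=\frac12$, the valuations are $\frac32,1,\frac12,0$.

At a price above 1, a store sells to at most one customer and earns at most $\frac32$. At a price of at most $\frac12$, it sells only within two links, so to at most $2N-1$ customers. In neither case does it make a profit.

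At the remaining prices, stores at homes make no profit either, and price 1 is best. There a set $S$ of sites earns $|S|/2-m(S)$, where $m(S)$ counts the edges of $G$ inside $S$. Deleting one end of each such edge leaves an independent set whose size is at least twice this profit. Conversely, an independent set $I$ earns $|I|/2$.

So the instance is $\frac12$-short, and the reduction preserves ratios. Maximum independent set has no constant ratio unless P = NP [15]. ■

For the approach to $t=\frac12$ we use a result of Minzer and Zheng [16, Theorem 1.5]. Consider constraint satisfaction with two variables per constraint and each variable in at most $\Delta$ constraints. For every $\gamma>0$ and all large $\Delta$, it is NP-hard under randomized reductions to approximate the optimum within the factor $(\frac12-\gamma)\Delta$.

*Theorem 5.2:* For every $t<\frac12$ sufficiently close to $\frac12$, achieving the ratio $5(1-2t)$ on $t$-short instances with different costs is NP-hard under randomized reductions.

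*Proof:* Put $q=1-2t$ and $\Delta=\lfloor1/(2q)\rfloor$, and take a system of constraints as above. Following [17], make a site for each pair consisting of a constraint and a satisfying assignment to its two variables.

Whenever two sites of different constraints disagree on a variable, link both to a new home with one customer. Let $u$ be the number of these homes. For each constraint, link all its sites to one *big* home with $H=u+\lceil1/q\rceil$ customers. A site costs one less than the population linked to it, hence at least $H-1$. Homes cost more than the total possible revenue.

For $t\ge\frac14$, a site is valued at 1 by linked homes, at $q$ by homes three links away, and at 0 by all others. Within three links it reaches at most $2\Delta-1$ big homes, namely those of constraints sharing a variable with its own. So at a price of at most $q$ it earns at most

$$q\big((2\Delta-1)H+u\big)\le H-q(H-u)\le H-1,$$

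and makes no profit. Hence price 1 is optimal, and the instance is $t$-short.

At price 1, a set $S$ of sites earns $|S|-\sum_ik_i\max(m_i-1,0)$, where $m_i$ counts its sites linked to home $i$. Go through the homes, deleting all but one of the remaining sites linked to each. The number of sites left is at least the profit. They belong to distinct constraints and agree on all variables. Conversely, an assignment satisfying $x$ constraints gives profit $x$.

So the reduction preserves ratios. Take $\gamma=0.05$, and note that $1/(0.45\Delta)\le5q$ for small $q$. ■

Two runs of Greedy match this bound up to a constant factor.

*Theorem 5.3:* For $0<t<\frac12$, $t$-short instances with arbitrary costs have a polynomial-time approximation with ratio $\frac12(1-\frac1e)(1-2t)$. With equal costs and a common value, the algorithm of [1] achieves this ratio unchanged.

*Proof:* Guess the optimal price and scale it to 1. Run Greedy at price 1 on the sets (2). Let $\delta_j,\lambda_j$ be its values at the times of opening, and let $a=\sum_j(1-\lambda_j)\delta_j$. Also run Greedy at price $q=1-2t$ on the sets $\{i:v_{i,j}\ge q\}$, and let $b$ be its profit.

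Take a $t$-short optimum, and let $w_o$ be the population buying at its store $o$. Consider only stores with $w_o>c_o$. The first run covers some customer of $o$, since otherwise it could still open $o$. Let $j(o)$ be the first store that does so.

Just before $j(o)$ was opened, all customers of $o$ were uncovered. Hence $\lambda_{j(o)}\le c_o/w_o$, that is, $w_o-c_o\le(1-\lambda_{j(o)})w_o$. With $U_j=\sum_{o:\,j(o)=j}w_o$, this gives

$$\mathrm{OPT}\le\sum_j(1-\lambda_j)U_j .$$

Also $d(o,j(o))\le2t$, so every customer of $o$ is willing to buy from $j(o)$ at price $q$. Put $\kappa=(1-\frac1e)q$. Lemma 3.4, with $\alpha=\frac1e$ and $S=\{j:\kappa U_j>c_j\}$, gives $b\ge\sum_j\max(\kappa U_j-c_j,0)$. Since $c_j<\delta_j$ for opened stores,

$$\kappa\,\mathrm{OPT}\le\sum_j\max(\kappa U_j-c_j,0)+\sum_j(1-\lambda_j)c_j\le b+a .$$

The better run therefore earns at least $\kappa\,\mathrm{OPT}/2$.

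With a common value, the distance condition in (2) holds automatically, because $V\le1+t$. With equal costs, Greedy opens stores in order of marginal coverage. The algorithm of [1] tries every prefix of that order at every price in $W$. So it earns at least $a$ and, by rounding the price $q$ up, at least $b$. ■

## VI. CONCLUSION

We have determined how far the guarantee stated in [1] can be recovered and improved in two natural classes of markets. Assuming P ≠ NP, the threshold for separate towns is exactly $\rho(q)$. In general metrics it tends to $\frac e{e+1}$ as trips become cheap, and it becomes zero exactly when a trip may cost half the price.

We have not found the exact threshold in general metrics at a fixed $t\in(0,\frac12)$. In particular, it remains open whether the logarithm in Corollary 4.4 is necessary, and whether the bounds of Theorem 4.1 are exact for small $t$.
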